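# Answer Set Solving with Bounded Treewidth: The Price of Normalizing Weight Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight rules in answer set programming (ASP) can be processed directly, or they can be normalized into normal and choice rules. Normalization is cheap in program size. We show that it is expensive in treewidth. Let $\ell$ be the largest bound of a weight rule. There are programs with $O(k^2\ell)$ rules and incidence treewidth at most $k+1$ for which every disjunction-free normalization that preserves the number of answer sets in all contexts has treewidth $\Omega(k\sqrt\ell)$. This needs no complexity assumption. A new normalization matches the bound up to a factor $O(\sqrt{\log\ell\,\log n})$ on programs with $n$ atoms and rules. If $n$ is unrestricted, the worst case is $\Theta(k\ell)$. Our proof also shows that monotone circuits for majority on $n$ variables need treewidth $\Omega(\sqrt n)$, whereas $O(\log n)$ suffices with negation. Finally, we show that direct processing avoids this price: the optimal answer sets of a disjunction-free program of incidence treewidth $k$ can be counted in time $(k\ell)^{O(k)}$ times a polynomial in the input size.

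## 1 Introduction

Many hard problems can be solved by dynamic programming (DP) on a tree decomposition, in time that is exponential only in the treewidth of the input. Such algorithms are usually designed for a small core language, and richer inputs are translated into it. The translation must then keep the treewidth small, because any increase enters the exponent of the runtime.

In ASP, the main construct outside the core language is the weight rule. Jakl et al. [13] gave a DP algorithm for programs without such rules. Pichler et al. [17] decided consistency of disjunction-free weight constraint programs with unary weights in polynomial time for each fixed treewidth. Fichte, Hecher, Morak and Woltran [10] covered the full ground syntax and counted optimal answer sets. For incidence treewidth $k$ and largest bound $\ell$, their runtime has the factor $2^{2^{k+2}\ell^{k+1}}$. They chose to process weight rules directly in order to avoid the polynomial overhead of a translation.

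Later treewidth-based methods, such as [8, 11], are formulated for programs without weight rules. They can be combined with a *normalization*, which removes weight rules at polynomial cost in size and is correct in every context [6, 7]. Whether this works well depends on what normalization does to treewidth. The closest result suggests that it does little harm: Mengel and Wallon [15] showed that the best CNF encodings of a cardinality constraint have logarithmic treewidth. A normalization of treewidth $O(k\log\ell)$ would make direct processing unnecessary for a runtime that is polynomial in $\ell$.

In this paper, we show that no such normalization exists, and we determine the true price up to logarithmic factors. We consider disjunction-free programs and disjunction-free normalizations.

1. A normalization that preserves the number of answer sets in all contexts can be forced to raise the treewidth from $k+1$ to $\Omega(k\sqrt\ell)$, on programs with $O(k^2\ell)$ rules (Theorem 1). On very large programs the bound rises to $\Omega(k\ell)$ (Theorem 2). Both bounds hold for normalizations of any size.
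2. Every program with $n$ atoms and rules has a normalization of treewidth $O(k\cdot\min\{\ell,\sqrt{\ell\log\ell\log n}\})$ and of size polynomial in the input and $\ell$ (Theorem 3).
3. Optimal answer sets can be counted directly in time $(k\ell)^{O(k)}$ times a polynomial, with costs given in binary (Theorem 4). For disjunction-free programs, this removes one exponential in $k$ from the bound of [10], and it makes the dependence on $\ell$ polynomial for fixed $k$.

The obstacle behind the first item is monotonicity. Bessiere et al. [2] used size lower bounds for monotone circuits to rule out small propagating CNF encodings. That method gives no exponential gap here, since majority has monotone formulas of polynomial size [20]. We prove that the gap appears for treewidth. As a result, a CNF encoding of a cardinality constraint cannot in general have the logarithmic treewidth of [15] and also detect all violations by unit propagation (Corollary 1).

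## 2 Formal Background

### 2.1 Answer Set Programming (ASP)

We use the ground syntax of [10]. A literal is an atom $a$ or its negation $\neg a$. *Disjunctive*, *choice* and *weight rules* have the forms

$$a_1\vee\dots\vee a_p\leftarrow l_1,\dots,l_m,\qquad \{a_1;\dots;a_p\}\leftarrow l_1,\dots,l_m,\qquad a_1\leftarrow w\le\{l_1=w_1,\dots,l_m=w_m\}.$$

The atoms of a rule are distinct, and all numbers are non-negative integers in binary. We omit weights equal to $1$. We write $H_r$, $B^+_r$ and $B^-_r$ for the head atoms and the positive and negative body atoms of $r$, and $\mathrm{bnd}(r)=w$ for the bound of a weight rule. A disjunctive rule is *normal* if $p\le1$ and a *constraint* if $p=0$. An *optimization rule* charges a cost whenever a given literal is true.

A program $\Pi$ is a finite set of rules. It is *disjunction-free* if all its disjunctive rules are normal. We write $\mathrm{at}(\Pi)$ for its atoms, $\|\Pi\|$ for its encoding length, and $\ell$ for the maximum of $3$ and its bounds. We identify a set of atoms with the corresponding facts, and let $[k]=\{1,\dots,k\}$.

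Let $C\subseteq M$ be sets of atoms. A literal $a$ *holds* in $(C,M)$ if $a\in C$, and $\neg a$ holds if $a\notin M$. A disjunctive or choice rule *fires* if all its body literals hold. A weight rule fires if the weights of the literals that hold sum to at least its bound. The set $C$ is *closed for* $M$ if

- $H_r\cap C\ne\emptyset$ for every firing disjunctive or weight rule $r$, and
- $H_r\cap M\subseteq C$ for every firing choice rule $r$.

In other words, $C$ is a model of the reduct $\Pi^M$. The set $M$ is a *model* if it is closed for itself. It is an *answer set* if, in addition, no proper subset is closed for $M$. An answer set is *optimal* if it has minimum total cost.

### 2.2 Tree Decompositions

A *tree decomposition (TD)* of a graph is a rooted tree with a bag $\chi(t)$ of vertices at each node $t$. Every vertex and every edge lies in a bag, and the nodes containing any given vertex form a subtree. The *width* is the largest bag size minus one, and the *treewidth* is the least width of a TD.

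A TD is *nice* if its root and leaves have empty bags and every inner node is of one of three types. It *introduces* one vertex, *removes* one vertex, or *joins* two children that have the same bag as itself. Let $V_t$ be the union of the bags in the subtree at $t$, and let $A_t=V_t\setminus\chi(t)$. All neighbors of $A_t$ lie in $V_t$.

We use three known facts about graphs with $n$ vertices.

- A TD can be made nice in polynomial time without increasing its width [14].
- If the treewidth is $k$, a TD of width $O(k)$ can be found in time $2^{O(k)}n$ [5].
- A TD of width $k$ can be turned in polynomial time into a binary TD of width at most $3k+2$ and depth $O(\log n)$ [3].

### 2.3 Graph Representations of Programs

The *primal graph* $P(\Pi)$ joins two atoms if they occur in a common rule. The *incidence graph* $I(\Pi)$ joins each rule to its atoms. Incidence treewidth is at most primal treewidth plus one. Hence our lower bounds for incidence graphs carry over to primal graphs.

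### 2.4 Normalizations

**Definition 1.** Let $\Pi$ and $\Pi'$ be disjunction-free programs, where $\Pi'$ has no weight rules. Call the atoms in $\mathrm{at}(\Pi')\setminus\mathrm{at}(\Pi)$ *auxiliary*.

- $\Pi'$ is a *normalization* of $\Pi$ if, for every program $Q$ without auxiliary atoms, deleting the auxiliary atoms is a cost-preserving bijection from the answer sets of $\Pi'\cup Q$ to those of $\Pi\cup Q$.
- $\Pi'$ is a *weak normalization* of $\Pi$ if $\Pi'\cup Q$ and $\Pi\cup Q$ have equally many answer sets for every set $Q$ of normal rules over $\mathrm{at}(\Pi)$.

The first notion is the usual correctness criterion, visible strong equivalence [7]. Our construction meets it. Our lower bounds need only the second notion. In particular, $\Pi'$ may use negation, choice and recursion freely, and it need not translate $\Pi$ rule by rule.

**Example 1.** The rule $h\leftarrow2\le\{a,b,c\}$ is normalized by $h\leftarrow a,b$ and $h\leftarrow a,c$ and $h\leftarrow b,c$. Suppose that we instead list the four satisfying assignments of its body, from $h\leftarrow a,b,\neg c$ to $h\leftarrow a,b,c$. This is not a weak normalization. In the context $\{a\leftarrow;\ b\leftarrow;\ c\leftarrow h\}$, the original rule has the answer set $\{a,b,c,h\}$, while the four rules have none.

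## 3 Normalizing Weight Rules on TDs

### 3.1 Lower Bounds

The program $\Pi_{k,\ell,s}$ has *inputs* $x_{j,e}$, arranged in $k$ rows and $s$ columns. Its *outputs* are $h_1,\dots,h_k$ and $c_1,\dots,c_s$, and its rules are

$$h_j\leftarrow\ell\le\{x_{j,1},\dots,x_{j,s}\}\quad(j\in[k]),\qquad\qquad c_e\leftarrow x_{j,e}\quad(j\in[k],\ e\in[s]).$$

Deleting the $k$ weight rules from the incidence graph leaves a forest. So the incidence treewidth is at most $k+1$. The column rules prevent a normalization from treating the rows in separate parts of a TD.

**Theorem 1.** *For all $k\ge1$ and $\ell\ge3$, every weak normalization of $\Pi_{k,\ell,5k\ell}$ has incidence treewidth at least $k\sqrt\ell/224-1$.*

*Proof (Idea).* A weak normalization contains a negation-free program that computes the outputs. We cut its TD into about $\sqrt\ell$ regions with small boundaries. Suppose that a weight rule is close to firing. Then many regions must derive a new boundary atom when they receive one more input. Otherwise they could all receive one input unnoticed. On the other hand, derived atoms are never retracted, so each boundary atom can react only once along an increasing sequence of inputs. We compare these two facts on a random input. The full proof is in Appendix A.2. ∎

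For very long rules, one can instead force a reaction of the same bag at every step.

**Theorem 2.** *For all $k\ge1$ and $\ell\ge3$ there is an $s$ such that every weak normalization of $\Pi_{k,\ell,s}$ has incidence treewidth at least $k\ell/4-1$.*

*Proof.* See Appendix A.3, where $\log s=\ell^{O(k\ell)}$. ∎

### 3.2 Using Rounded Sums and Residues

The standard unary counter on a tree, the totalizer [1], needs about $\ell$ atoms per node. We replace it by three passes. The first two estimate the weight inside and outside each subtree, using geometric rounding as in knapsack approximation [12]. The third computes the exact weight modulo a small number. Residues also occur in the modulo totalizer [16]. The new point is that the estimates make them sound without negation.

Let $r$ be a weight rule with bound $L\le\ell$. Let $T_r$ be a tree with root $\rho$ and depth at most $d\ge1$ in which every inner node has two children. Place each body literal of $r$ at its own leaf. Let $w_v$ be the weight of the literal at leaf $v$, or $0$ if there is none. Let $\mathrm{lit}_v(i)$ be this literal if $i\ge1$, and the empty body if $i=0$. Put

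$$b=\Big\lceil\sqrt{d\ell/\log_2\ell}\,\Big\rceil,\qquad E=\lceil2d\ell/b\rceil,\qquad K=3E+1,$$

and let $\Gamma$ be the set of integers in $[0,\ell]$ of the form $i\cdot2^e$ with $0\le i<2b$ and $e\ge0$.

Each node $v$ gets atoms $p_{v,i}$ and $q_{v,i}$ for $i\in\Gamma$, and atoms $z_{v,c}$ for residues $c$ modulo $K$. Below, $u,u'$ are the children of an inner node $v$ in either order, and $i,j,j'\in\Gamma$. The *gadget* for $r$ consists of the fact $q_{\rho,0}$ and the following rules.

$$\begin{array}{lll}
(1)&p_{v,i}\leftarrow\mathrm{lit}_v(i)&v\text{ a leaf},\ i\le w_v\\
(2)&p_{v,i}\leftarrow p_{u,j},\,p_{u',j'}&i\le j+j'\\
(3)&q_{u,i}\leftarrow q_{v,j},\,p_{u',j'}&i\le j+j'\\
(4)&z_{v,\,y\bmod K}\leftarrow\mathrm{lit}_v(y),\,p_{v,i},\,q_{v,j}&v\text{ a leaf},\ y\le w_v\\
(5)&z_{v,\,y\bmod K}\leftarrow z_{u,c},\,z_{u',c'},\,p_{v,i},\,q_{v,j}&c+c'\equiv y\pmod K\\
(6)&\mathit{ok}_r\leftarrow z_{\rho,\,L\bmod K}&
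\end{array}$$

In (4) and (5), we take all instances that satisfy the *guard*

$$0\le y\le L,\qquad i\ge y-E,\qquad j\ge L-y-E.$$

We replace $r$ by its gadget and the rule $H_r\leftarrow\mathit{ok}_r$. Each node has $2|\Gamma|+K=O(\sqrt{d\ell\log\ell})$ atoms.

**Theorem 3.** *Let $\Pi$ be a disjunction-free program with $n$ atoms and rules, given with a TD of $I(\Pi)$ of width $k\ge1$. In time polynomial in the input size and $\ell$, one can compute a normalization of $\Pi$ of incidence treewidth*
$$O\big(k\cdot\min\{\ell,\ \sqrt{\ell\log\ell\log n}\}\big).$$

*Proof.* See Appendix A.4. ∎

Thus Theorem 1 is tight up to a factor $O(\log(k\ell))$, and Theorem 2 is tight up to a constant factor.

### 3.3 Extensions for Circuits and CNF Encodings

A *monotone circuit* has AND and OR gates of any fan-in and one input gate per variable. Its treewidth is that of its underlying undirected graph.

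**Corollary 1.** *Let $\ell\ge3$ and $n\ge2\ell$. Each of the following graphs has treewidth $\Omega(\sqrt\ell)$. In each case, treewidth $O(\sqrt{\ell\log\ell\log n})$ is attained with polynomial size.*

1. *The incidence graph of a weak normalization of the single rule $h\leftarrow\ell\le\{x_1,\dots,x_n\}$.*
2. *A monotone circuit that tests whether at least $\ell$ of $x_1,\dots,x_n$ are true.*
3. *The primal graph of a CNF formula, possibly with auxiliary variables, with the following property. For every $Y\subseteq\{x_1,\dots,x_n\}$, setting $Y$ to true leads to a conflict under unit propagation exactly if $|Y|\ge\ell$.*

*Proof.* See Appendix A.5. ∎

For majority, the least treewidth of a monotone circuit therefore lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$. With negation, a chain of binary counters has treewidth $O(\log n)$.

## 4 Counting via Dynamic Programming on TDs

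On the programs of Theorem 1, a method that first normalizes and is then exponential in the width has a runtime bound of $2^{\Omega(k\sqrt\ell)}$. We now process weight rules directly. Throughout this section, $\Pi$ is disjunction-free. We delete the optimization rules from $I(\Pi)$ and record their costs with the atoms.

### 4.1 Using Signed Rankings

Pichler et al. [17] certify an answer set by an order of derivation. Such orders are not unique, so they cannot be used directly for counting. We instead count chains of closed sets with signs, as in Hall's formula for the Möbius function [19]. Inclusion–exclusion over cycles has been used for answer set counting in [9].

A *ranking* of a finite set $U$ is a map $\lambda:U\to\mathbb N_0\cup\{\infty\}$ whose positive finite values are exactly $1,\dots,q$ for some $q\ge0$. Its sign is $\mathrm{sgn}(\lambda)=(-1)^q$. To *restrict* a ranking to a subset, we keep the values $0$ and $\infty$ and renumber the others in order.

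Let $\lambda$ rank the vertices of $I(\Pi)$, and let $M$ be the set of atoms of finite rank. A head atom of $r$ is *relevant* unless $r$ is a choice rule and the atom is not in $M$. The ranking *respects* $r$ if both of the following hold.

- **(a)** If $r$ is a constraint, then $\lambda(r)=\infty$. Otherwise $\lambda(r)$ is the largest rank of a relevant head atom, or $0$ if there is none.
- **(b)** Either $\lambda(r)=0$, or $r$ does not fire in $(\{a\in\mathrm{at}(\Pi)\mid\lambda(a)<\lambda(r)\},M)$.

For fixed $M$, the signs of the rankings that respect all rules sum to $1$ if $M$ is an answer set, and to $0$ otherwise (Lemma 6).

**Example 2.** Let $\Pi=\{a\leftarrow b;\ b\leftarrow a\}$ and $M=\{a,b\}$. Two rankings respect both rules: the one that is $0$ everywhere, and the one that is $1$ everywhere. Their signs cancel, and indeed $M$ is not an answer set.

Conditions (a) and (b) can be checked one edge at a time. Say that a body literal of $r$ over $a$ *counts* if it is positive and $\lambda(a)<\lambda(r)$, or negative and $\lambda(a)=\infty$. The edge $ar$ contributes a triple $\gamma(a,r)\in\{0,\dots,\ell\}^3$.

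- For a weight rule, the first entry is the weight of the literal, capped at $\ell$, if it counts. For other rules, it is $1$ if $a$ occurs in a body literal that does not count.
- The second entry is $1$ if $a$ is a relevant head atom with $\lambda(a)=\lambda(r)$.
- The third entry is $1$ if $a$ is a relevant head atom with $\lambda(a)>\lambda(r)$.

All other entries are $0$, and non-edges contribute $(0,0,0)$. We add triples componentwise and cap at $\ell$. The triple $\gamma(a,r)$ depends only on the restriction of $\lambda$ to $\{a,r\}$. The sum over all $a$, together with whether $\lambda(r)$ is $0$, $\infty$ or neither, determines whether $\lambda$ respects $r$.

Take a nice TD of $I(\Pi)$. For a node $t$ and a set $Y\subseteq A_t$ of atoms, we define a table $\tau_t^Y$. It has an integer entry for each ranking $\pi$ of $\chi(t)$ and each *rule-state* $\sigma$, which assigns a triple to every rule in $\chi(t)$.

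**Algorithm 1** (tables; $t'$ and $t''$ are the children of $t$).

1. *Leaf.* The only entry is $1$.
2. *Introduce $v$.* If $v$ is a rule and $\sigma(v)\ne(0,0,0)$, the entry is $0$. Otherwise copy the entry of $\tau^Y_{t'}$ at the restrictions of $\pi$ and $\sigma$.
3. *Remove atom $a$.* Sum $\mathrm{sgn}(\pi)\,\mathrm{sgn}(\pi')\,\tau_{t'}^{Y\setminus\{a\}}(\pi',\sigma')$ over all $(\pi',\sigma')$ such that $\pi'$ restricts to $\pi$, the rank $\pi'(a)$ is finite exactly if $a\in Y$, and $\sigma(r)=\sigma'(r)+\gamma(a,r)$ under $\pi'$ for all rules $r\in\chi(t)$.
4. *Remove rule $r$.* Sum $\mathrm{sgn}(\pi)\,\mathrm{sgn}(\pi')\,\tau^Y_{t'}(\pi',\sigma')$ over all $(\pi',\sigma')$ that restrict to $(\pi,\sigma)$ and for which the total $\sigma'(r)+\sum_{a\in\chi(t)}\gamma(a,r)$ under $\pi'$ shows that $r$ is respected.
5. *Join.* Sum $\tau_{t'}^{Y\cap A_{t'}}(\pi,\sigma')\cdot\tau_{t''}^{Y\cap A_{t''}}(\pi,\sigma'')$ over all $\sigma'+\sigma''=\sigma$.

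### 4.2 Extensions for Optimization and Counting

These operations are linear in each child table, so we can apply them to sums of tables. Because of the signs, however, we cannot just keep the cheapest contribution to each entry. We use linear dependence instead, following the rank-based approach of [4].

The cost of $Y$ at $t$ is the cost charged to the atoms of $A_t$ when exactly those in $Y$ are true. We represent a family $\mathcal F_t$ of such sets by the vectors

$$u_c=\sum_{Y\in\mathcal F_t\text{ of cost }c}\tau_t^Y .$$

At a leaf, the family is $\{\emptyset\}$. When an atom is removed, we extend each set in both ways. At a join, we take all unions. At other nodes, we keep the family. After each node, we scan the costs in increasing order. We discard $c$, with all sets of cost $c$, if $u_c$ lies in the rational span of the vectors kept so far. Only the pairs $(c,u_c)$ are stored.

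**Theorem 4.** *The optimal answer sets of a disjunction-free program $\Pi$ of incidence treewidth at most $k\ge1$ can be counted in time $(k\ell)^{O(k)}\cdot\|\Pi\|^{O(1)}$.*

*Proof.* See Appendix A.6. ∎

## 5 Conclusion

We determined, up to logarithmic factors, how much treewidth is lost when weight rules are normalized. The loss is a factor of about $\sqrt\ell$ for programs of polynomial size, and a factor of $\Theta(\ell)$ in general. Direct counting for disjunction-free programs is polynomial in $\ell$ for fixed treewidth. This supports the choice made in [10] to treat weight rules natively.

Our lower bounds do not cover translations that introduce disjunction, change the number of answer sets, or are valid only for one complete program. The exact dependence on $n$ between the regimes of Theorems 1 and 2 remains open.

## A Omitted Proofs

### A.1 Definite Programs and Regions

A *definite rule* $H\Leftarrow B$ derives all atoms of $H$ once all atoms of $B$ are derived. A *definite program* is a set of such rules. We write $\mathrm{lm}$ for the least model.

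In this subsection, $\Pi$ is $\Pi_{k,\ell,s}$ or the single rule $h\leftarrow\ell\le\{x_1,\dots,x_s\}$, with $s\ge\ell$. Let $X$ be its set of inputs. A definite program $\Delta$ *computes* $\Pi$ if $\mathrm{lm}(\Delta\cup Y)$ and $\mathrm{lm}(\Pi\cup Y)$ contain the same outputs for every $Y\subseteq X$. Atoms of $\Pi$ that do not occur in a program are treated as isolated vertices of its graphs.

**Lemma 1.** *If $\Pi'$ is a weak normalization of $\Pi$, then some definite program $\Delta$ computes $\Pi$, and $I(\Delta)$ is a subgraph of $I(\Pi')$.*

*Proof.* For a model $M$ of $\Pi'$, let $\Delta_M$ contain $H_r\cap M\Leftarrow B_r^+$ for each $r\in\Pi'$ with $B_r^-\cap M=\emptyset$ and $H_r\cap M\ne\emptyset$. A subset of $M$ is closed for $M$ exactly if it is a model of $\Delta_M$.

Let $F=\{\leftarrow\neg a\mid a\in\mathrm{at}(\Pi)\}$. The program $\Pi\cup X\cup F$ has exactly one answer set. Hence $\Pi'\cup X\cup F$ has exactly one, say $M^*$. Put $\Delta=\Delta_{M^*}$, so that $\mathrm{lm}(\Delta\cup X)=M^*\supseteq\mathrm{at}(\Pi)$.

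Let $Q$ be a set of negation-free normal rules over $\mathrm{at}(\Pi)$, each with a head in $X$. We claim that $\Pi'\cup Q\cup F$ has an answer set exactly if $X\subseteq\mathrm{lm}(\Delta\cup Q)$.

Let $M$ be such an answer set. Then $X\subseteq M$, and
$$M=\mathrm{lm}(\Delta_M\cup Q)\subseteq\mathrm{lm}(\Delta_M\cup X)\subseteq M.$$
So $M$ is an answer set of $\Pi'\cup X\cup F$. Thus $M=M^*$ and $X\subseteq\mathrm{lm}(\Delta\cup Q)$. Conversely, if $X\subseteq\mathrm{lm}(\Delta\cup Q)$, then $\mathrm{lm}(\Delta\cup Q)=M^*$, and $M^*$ is an answer set of $\Pi'\cup Q\cup F$. This proves the claim.

The program $\Pi\cup Q\cup F$ has an answer set exactly if $X\subseteq\mathrm{lm}(\Pi\cup Q)$. Therefore
$$X\subseteq\mathrm{lm}(\Delta\cup Q)\iff X\subseteq\mathrm{lm}(\Pi\cup Q).$$

Let $Y\subsetneq X$. Taking $Q=Y$ shows $X\not\subseteq\mathrm{lm}(\Delta\cup Y)$. Now take $Q=Y\cup\{x\leftarrow a\mid x\in X\}$ for an output $a$. Then the left side holds exactly if $a\in\mathrm{lm}(\Delta\cup Y)$, and the right side exactly if $a\in\mathrm{lm}(\Pi\cup Y)$. For $Y=X$, both least models contain all outputs. ∎

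The next lemma adapts the usual splitting of long clauses along a TD [18].

**Lemma 2.** *Suppose that $\Delta$ computes $\Pi$ and that $I(\Delta)$ has a TD with bags of size at most $w$. Then some definite program $\Delta'$ computes $\Pi$, and $P(\Delta')$ has a TD with bags of size at most $4w$.*

*Proof.* Take a nice TD. Use each rule $r=(H\Leftarrow B)$ as a new atom, and add an atom $r_t$ for each node $t$ with $r\in\chi(t)$. Derive $r_t$ from $B\cap\chi(t)$ together with the atoms $r_{t'}$ of the children $t'$ that contain $r$. Derive $r$ from $r_t$ for the highest such node $t$. Derive each $a\in H$ from $r$ by a separate rule.

Then $r$ is derived exactly if all of $B$ is. Add to each bag $\chi(t)$ the new atoms indexed by $t$ and by its children. This gives the required TD. ∎

Now fix a definite program $\Delta$ and write $S(Y)=\mathrm{lm}(\Delta\cup Y)$. A *region* $R$ is a set of atoms. Its *boundary* $\partial R$ is the set of its neighbors in $P(\Delta)$ outside $R$. Regions are *separated* if they are pairwise disjoint and no edge joins two of them. An input $x\in R$ is *silent* for $R$ at $Y$ if $S(Y\cup\{x\})$ and $S(Y)$ agree on $\partial R$.

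**Lemma 3.** *Let $R_1,\dots,R_m$ be separated, and let each $x_i\in R_i$ be silent for $R_i$ at $Y$. Then $S(Y\cup\{x_1,\dots,x_m\})$ and $S(Y)$ agree outside $\bigcup_iR_i$.*

*Proof.* Let $Z=S(Y)\cup\bigcup_i\big(S(Y\cup\{x_i\})\cap R_i\big)$. This set agrees with $S(Y\cup\{x_i\})$ on $R_i\cup\partial R_i$, and with $S(Y)$ outside the regions. The atoms of a rule form a clique. So they all lie in some $R_i\cup\partial R_i$, or they all lie outside the regions. Hence $Z$ is a model of $\Delta$. It contains $Y$ and all $x_i$, so $S(Y)\subseteq S(Y\cup\{x_1,\dots,x_m\})\subseteq Z$. ∎

**Lemma 4.** *Let $\Delta$ compute $\Pi_{k,\ell,s}$, and let $R$ be a region. At most $2|\partial R|$ columns $e$ have $c_e\in R$ and an input outside $R$.*

*Proof.* At most $|\partial R|$ columns have an input in $\partial R$. From each remaining column of the stated kind, pick an input in the complement $R'$ of $R\cup\partial R$. Starting from $Y=\emptyset$, add these inputs one at a time. Each addition newly derives an atom $c_e\notin R'$. By Lemma 3, it therefore derives a new atom of $\partial R'\subseteq\partial R$. This can happen at most $|\partial R|$ times. ∎

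**Lemma 5.** *Let $m,q\ge1$. Suppose that a graph has a TD with bags of size at most $w$, and that at least $2m(2q+w)$ of its vertices are marked. Then there are $m$ separated regions, each with at least $q$ marked vertices and a boundary of size at most $2w$.*

*Proof.* Take a nice TD. We choose nodes $t_1,\dots,t_{2m}$ in turn. Let $U_i=\bigcup_{i'<i}V_{t_{i'}}$. Let $t_i$ be a lowest node such that $R_i=A_{t_i}\setminus U_i$ contains at least $q$ marked vertices.

Since the TD is nice and $t_i$ is lowest, $R_i$ contains at most $2q$ marked vertices. Each step thus adds at most $2q+w$ marked vertices to $U_i$. So the root qualifies at every step, and the choice is possible. No node is chosen in the subtree of an earlier one. The regions are separated, because $R_i\cup\partial R_i\subseteq V_{t_i}$ and later regions avoid $V_{t_i}$.

Call the highest chosen nodes strictly below $t_i$ its *successors*. Let $u\in\partial R_i\setminus\chi(t_i)$. Then $u\in A_{t_i}\cap U_i$, so $u\in V_{t'}$ for a successor $t'$. Moreover, $u$ shares a bag with a vertex of $R_i$, and that bag lies outside the subtree at $t'$. Hence $u\in\chi(t')$.

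Every chosen node is a successor of at most one node. So at least $m$ chosen nodes have at most one successor. Their regions have boundaries of size at most $2w$. ∎

### A.2 Proof of Theorem 1 (Lower Bound for Short Rules)

**Proposition 1.** *Let $N\ge1$, $m=2N+1$ and $\ell\ge3N^2$. Let $X_1,\dots,X_k$ be disjoint sets of at least $mN+\ell$ atoms each. Let $\Delta$ be a definite program such that, for all $Y\subseteq\bigcup_jX_j$ and $j\in[k]$,*
$$h_j\in S(Y)\iff|Y\cap X_j|\ge\ell.$$
*Suppose that $R_1,\dots,R_m$ are separated regions, that each contains at least $N$ atoms of every $X_j$, and that $|\partial R_i|\le\beta$ for all $i$. Then $\beta\ge k(N+1)/16$.*

*Proof.* Fix a list $X_{i,j}$ of $N$ atoms of $X_j\cap R_i$ for all $i\in[m]$ and $j\in[k]$. Fix also a list $X_{0,j}$ of $\ell$ further atoms of $X_j$, located anywhere. Choose the following independently:

- $o_1,\dots,o_m$ uniformly from $\{0,\dots,N-1\}$;
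- $u$ uniformly from $\{N,\dots,2N-1\}$;
- sets $J_1,\dots,J_m\subseteq[k]$, each by drawing a size uniformly from $\{0,\dots,k\}$ and then a uniform set of that size.

Let $Y$ consist of the following prefixes of the lists. From $X_{i,j}$ with $i\ge1$, take the first $o_i+1$ atoms if $j\in J_i$, and the first $o_i$ otherwise. From $X_{0,j}$, take the first $\ell-1-u-\sum_io_i$ atoms. This number is non-negative, since $u+\sum_io_i\le2N^2+N-2<\ell$.

Call a pair $(i,j)$ *active* if $j\notin J_i$ and the next atom of $X_{i,j}$ is not silent for $R_i$ at $Y$. We estimate the expected number of active pairs from both sides.

*Lower estimate.* Fix $j$, and let $Z_j$ be the number of $i$ with $j\in J_i$. Then $|Y\cap X_j|=\ell-1-u+Z_j$. Each $J_i$ contains $j$ with probability $1/2$, so $\Pr[Z_j\le N]=1/2$.

Suppose that $Z_j\le N$. Then $h_j\notin S(Y)$, and any $u-Z_j+1$ further atoms of $X_j$ derive $h_j$. At least $m-Z_j-1$ indices $i$ satisfy $j\notin J_i$ and $h_j\notin R_i$. By Lemma 3, the next atom is silent for at most $u-Z_j$ of them. So at least $m-1-u=2N-u$ pairs $(i,j)$ are active.

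The variable $u$ is independent of $Z_j$, and $2N-u$ has mean $(N+1)/2$. Summing over $j$, the expected number of active pairs is at least $k(N+1)/4$.

*Upper estimate.* Let $\Phi$ be a monotone real function on the subsets of $[k]$, and let $\phi_d$ be its average over the sets of size $d$. If $J$ is distributed as the $J_i$, then
$$\mathbb E\sum_{j\notin J}\big(\Phi(J\cup\{j\})-\Phi(J)\big)=\sum_{d=0}^{k-1}\frac{k-d}{k+1}\,(\phi_{d+1}-\phi_d)\le\Phi([k])-\Phi(\emptyset).\tag{7}$$

Fix $i$, and condition on $o_{i'}$ and $J_{i'}$ for all $i'\ne i$. The prefixes of the lists $X_{0,j}$ now depend only on $g=o_i+u$. Write $\Phi_g(o_i,J_i)=|S(Y)\cap\partial R_i|$. This function is monotone in $J_i$, and it increases by at least one when we add to $J_i$ an index $j$ with $(i,j)$ active.

By (7), for given $g$ and $o_i=o$, the expected number of active pairs $(i,j)$ is at most $\Phi_g(o,[k])-\Phi_g(o,\emptyset)$. For fixed $g$, the possible values of $o$ are consecutive, and $\Phi_g(o,[k])=\Phi_g(o+1,\emptyset)$. The sum of these bounds over $o$ therefore telescopes to at most $\beta$.

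There are $2N-1$ values of $g$, and each possible pair $(g,o)$ has probability $1/N^2$. So index $i$ contributes at most $(2N-1)\beta/N^2$ active pairs in expectation. All $2N+1$ indices contribute at most $4\beta$.

The two estimates give $4\beta\ge k(N+1)/4$. ∎

*Proof of Theorem 1.* Suppose that the incidence graph of a weak normalization has a TD with bags of size less than $k\sqrt\ell/224$. By Lemmas 1 and 2, some definite program $\Delta$ computes $\Pi_{k,\ell,5k\ell}$, and $P(\Delta)$ has a TD with bags of size at most $w<k\sqrt\ell/56$.

Put $N=\lfloor\sqrt{\ell/3}\rfloor$, $m=2N+1$ and $q=N+4w$. Mark the atoms $c_e$. Since $m\le\sqrt{3\ell}$, we have
$$2m(2q+w)=2m(2N+9w)\le5k\ell.$$
Lemma 5 gives $m$ separated regions, each with at least $q$ marked atoms and a boundary of size at most $2w$. By Lemma 4, each region contains all inputs of at least $N$ columns.

Every row has $5k\ell\ge mN+\ell$ inputs, so Proposition 1 applies. It gives
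$$2w\ge\frac{k(N+1)}{16}>\frac{k\sqrt\ell}{16\sqrt3}>\frac{k\sqrt\ell}{28},$$
a contradiction. ∎

### A.3 Proof of Theorem 2 (Lower Bound for Long Rules)

Define $L_0=0$ and $L_{i+1}=(\ell+1)(2L_i+1)$. Put $L=L_{k\ell}$, $q=5k\ell$ and $s=3^Lq$. By Lemmas 1 and 2, it suffices to refute the following assumption: a definite program $\Delta$ computes $\Pi_{k,\ell,s}$, and $P(\Delta)$ has a nice TD with bags of size at most $w<k\ell$.

*Slices.* Let $\kappa(t)$ be the number of atoms $c_e$ in $A_t$. Walk from the root to a leaf, always moving to a child with largest $\kappa$. For $0\le i\le L$, let $t_i$ be the lowest node on this path with $\kappa(t_i)\ge3^iq$. As the TD is nice, $\kappa(t_i)<2\cdot3^iq$. Hence $t_i$ lies below $t_{i+1}$, and $\kappa(t_{i+1})-\kappa(t_i)\ge q$.

For $a<b$, define the *slice* $R(a,b)=A_{t_b}\setminus V_{t_a}$. Its boundary lies in $\chi(t_a)\cup\chi(t_b)$. Slices whose intervals share at most an endpoint are separated. Each $R(i,i+1)$ contains at least $q-w>4w$ atoms $c_e$. By Lemma 4, it contains all inputs of some column.

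*Forcing reactions.* For $p=0,\dots,k\ell$, we construct a set $Y$ of $p$ inputs and an interval $[a,b]$ with $b-a=L_{k\ell-p}$ such that
$$|S(Y)\cap\chi(t_i)|\ge p\qquad\text{for all }a\le i\le b.$$
For $p=0$, take $Y=\emptyset$ and $[0,L]$. The case $p=k\ell$ contradicts $w<k\ell$.

Let $p<k\ell$. Some row $j$ has fewer than $\ell$ inputs in $Y$, so $h_j\notin S(Y)$. Put $d=L_{k\ell-p-1}$, and divide $[a,b]$ into $\ell+1$ intervals of length $2d+1$. Keep $\ell$ of them whose slices do not contain $h_j$. For each kept interval $[a',b']$, put $\mu=a'+d$ and choose an input of row $j$ in $R(\mu,\mu+1)$.

These $\ell$ inputs derive $h_j$. By Lemma 3, one of them, say $x$, is not silent for its slice $R(a',b')$ at $Y$. So adding $x$ derives a new atom $v$ in $\chi(t_{b'})$ or $\chi(t_{a'})$.

- Suppose that $v\in\chi(t_{b'})$. For $\mu+1\le i\le b'$, the region $A_{t_i}$ contains $x$ but not $v$, and its boundary lies in $\chi(t_i)$. By Lemma 3, adding $x$ derives a new atom of $\chi(t_i)$. Continue with the interval $[\mu+1,b']$.
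- Suppose that $v\in\chi(t_{a'})$. For $a'\le i\le\mu$, the same argument applies to the complement of $V_{t_i}$. Continue with the interval $[a',\mu]$.

In both cases, the new interval has length $d$, and $Y\cup\{x\}$ satisfies the claim for $p+1$. ∎

### A.4 Proof of Theorem 3 (Correctness and Width of the Normalization)

**Proposition 2.** *Fix which body literals of $r$ hold, and let $W$ be their total weight. The gadget derives $\mathit{ok}_r$ exactly if $W\ge L$.*

*Proof.* Let $W_v$ be the weight of the literals that hold in the subtree at $v$. By induction on Rules (1)–(3), deriving $p_{v,i}$ implies $i\le W_v$, and deriving $q_{v,j}$ implies $j\le W-W_v$.

*Soundness.* Let $W<L$. We show, bottom up, that every instance of (4) or (5) at $v$ whose body is derived satisfies
$$W_v-E\le y\le W_v.$$
The guard gives $y\le i+E\le W_v+E$. It also gives
$$y\ge L-j-E\ge L-(W-W_v)-E>W_v-E.$$
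At a leaf, $y\le W_v$ follows from the body of (4).

At an inner node, the two $z$-atoms in the body were derived with some values $y_u$ and $y_{u'}$. By induction, $y_u+y_{u'}\in[W_v-2E,W_v]$. This sum is congruent to $y$ modulo $K$ and differs from $y$ by at most $3E<K$. Hence it equals $y$, and $y\le W_v$.

If $\mathit{ok}_r$ were derived, some instance at the root would have $y\equiv L\pmod K$. There $j=0$, so the guard gives $L-E\le y\le L$. Then $L=y\le W$, a contradiction.

*Completeness.* Let $W\ge L$. Choose integers $0\le y_v\le W_v$ at the leaves that sum to $L$, and extend them additively to the inner nodes. Put $\theta=1-1/b$.

Every integer $y\in[0,\ell]$ has some $i\in\Gamma$ with $\theta y\le i\le y$. Indeed, round $y$ down to a multiple of $2^e$, where $e\ge0$ is least with $y<2b\cdot2^e$.

Rounding in this way, Rules (1) and (2) derive an atom $p_{v,i}$ with
$$\theta^{\mathrm{height}(v)+1}y_v\le i\le y_v.$$
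Top down, Rule (3) then derives an atom $q_{v,j}$ with
$$\theta^{d+\mathrm{depth}(v)}(L-y_v)\le j\le L-y_v.$$
Both exponents are at most $2d$, and $\theta^{2d}\ge1-2d/b$. Therefore $i\ge y_v-E$ and $j\ge L-y_v-E$, which is the guard for $y=y_v$. Rules (4) and (5) now derive $z_{v,\,y_v\bmod K}$ bottom up, and (6) derives $\mathit{ok}_r$. ∎

There is also an *exact gadget*. It uses $\Gamma=\{0,\dots,\ell\}$, Rules (1) and (2), and $\mathit{ok}_r\leftarrow p_{\rho,L}$. It is a totalizer with $\ell+1$ atoms per node, and it plainly satisfies Proposition 2.

*Proof of Theorem 3.* *Width.* Make the TD binary, of width at most $3k+2$ and depth $O(\log n)$. Assign each edge of $I(\Pi)$ to a node whose bag contains it. To each node, attach a balanced binary tree of copies of its bag, with one leaf per assigned edge. One more copy per node keeps the TD binary. The depth is still $d=O(\log n)$.

For a weight rule $r$, let $T_r$ be the subtree of nodes that contain $r$. Give each node with exactly one child in $T_r$ a dummy leaf. Place each body literal at the leaf of its edge. Let $\Pi'$ result from replacing every weight rule as in Section 3.2, using whichever gadget has fewer atoms per node.

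In each bag $\chi(t)$, replace every weight rule $r$ by $\mathit{ok}_r$ and by the gadget atoms of $t$ and of its children in $T_r$. All atoms of any new rule then lie in a common bag. Attach a copy of that bag together with the rule. This is a TD of $I(\Pi')$. Since $|\Gamma|\le2b(1+\log_2\ell)$ for the rounded gadget, it has the claimed width. The construction takes time polynomial in the input size and $\ell$.

*Correctness.* Let $Q$ be a program without auxiliary atoms. For sets $C\subseteq M$ of non-auxiliary atoms, let $D(C,M)$ be the set of auxiliary atoms that the gadgets derive from the literals holding in $(C,M)$. This set is monotone in $C$.

Let $M'$ have non-auxiliary part $M$. Auxiliary atoms occur neither under negation nor in choice heads. So Proposition 2 gives two facts.

- If $C'$ is closed for $M'$ in $\Pi'\cup Q$, then its non-auxiliary part $C$ is closed for $M$ in $\Pi\cup Q$, and $D(C,M)\subseteq C'$.
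- If $C$ is closed for $M$ in $\Pi\cup Q$ and $D(M,M)\subseteq M'$, then $C\cup D(C,M)$ is closed for $M'$ in $\Pi'\cup Q$.

It follows that $M'$ is an answer set of $\Pi'\cup Q$ exactly if $M$ is an answer set of $\Pi\cup Q$ and $M'=M\cup D(M,M)$. The optimization rules are unchanged, so costs are preserved. ∎

### A.5 Proof of Corollary 1 (Circuits and CNF Encodings)

We may assume $\ell\ge9$ for the lower bounds. Let $\Delta$ compute the single rule, and let $P(\Delta)$ have a TD with bags of size at most $w$. Put $N=\lfloor\sqrt\ell/3\rfloor$ and $m=2N+1$.

Suppose that $w\le N$. Then $2m(2N+w)\le18N^2\le n$ and $mN+\ell\le n$. Apply Lemma 5 with the inputs marked and $q=N$, and then Proposition 1 with $k=1$. This gives $2w\ge(N+1)/16$. So $w\ge(N+1)/32$ in every case.

Item 1 now follows from Lemmas 1 and 2.

For item 2, write one definite rule for each AND gate and one for each wire into an OR gate. A TD of the circuit with bags of size $w$ gives a TD of the incidence graph with bags of size at most $\max\{2w,3\}$. Then apply Lemma 2.

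For item 3, use one atom per literal, as in [2]. For each clause and each literal in it, derive that literal from the complements of the others. Derive $h$ from every complementary pair. Then $h$ is derived exactly if unit propagation reaches a conflict. Bags of size $w$ become bags of size $2w+1$.

For the upper bounds, build the gadget on a balanced binary tree with $n$ leaves. Together with $h\leftarrow\mathit{ok}_r$, it gives item 1. It is acyclic, so reading atoms as OR gates and rules as AND gates gives item 2. Reading its rules as Horn clauses and adding $\neg\mathit{ok}_r$ gives item 3. The width is bounded as in Appendix A.4. ∎

### A.6 Proof of Theorem 4 (Correctness and Runtime of Counting)

**Lemma 6.** *Let $M\subseteq\mathrm{at}(\Pi)$. Consider the rankings that respect all rules and give finite rank to exactly the atoms in $M$. Their signs sum to $1$ if $M$ is an answer set, and to $0$ otherwise.*

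*Proof.* By (a), the ranks of the atoms determine those of the rules, and the rules add no new positive finite values. Rankings of the atoms correspond to chains $C_0\subsetneq\dots\subsetneq C_q=M$, where $C_i$ holds the atoms of rank at most $i$.

The set $C_i$ violates the closure condition for $r$ exactly if $i<\lambda(r)$ and $r$ fires in $(C_i,M)$. Firing is monotone in the first argument. So (b) holds for all rules exactly if every $C_i$ is closed for $M$.

If $M$ is not a model, there is no such chain. Otherwise, since $\Pi$ is disjunction-free, the closed subsets of $M$ are closed under intersection. Let $C^*$ be the least one. If $C^*=M$, then $M$ is an answer set, and the only chain has $q=0$. If $C^*\ne M$, then adding or deleting $C^*$ at the start of a chain is a sign-reversing involution. ∎

The next identity is a discrete form of Fubini's theorem for the Euler characteristic [21].

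**Lemma 7.** *Let $\lambda$ and $\lambda'$ be rankings of $U$ and $U'$ with the same restriction $\pi$ to $U\cap U'$. The signs of the rankings of $U\cup U'$ that restrict to both sum to $\mathrm{sgn}(\lambda)\,\mathrm{sgn}(\lambda')\,\mathrm{sgn}(\pi)$.*

*Proof.* We use induction on $|U'\setminus U|$. If this set is empty, the only such ranking is $\lambda$, and $\lambda'=\pi$.

Otherwise pick $v\in U'\setminus U$, and let $\lambda''$ be the restriction of $\lambda'$ to $U'\setminus\{v\}$. Let $\mu$ be a ranking of $(U\cup U')\setminus\{v\}$ that restricts to $\lambda$ and $\lambda''$. We count its extensions to $v$ that agree with $\lambda'$.

Suppose that $\lambda'(v)$ is $0$, is $\infty$, or is shared with another element. Then there is one extension, of the same sign as $\mu$, and $\mathrm{sgn}(\lambda')=\mathrm{sgn}(\lambda'')$.

Otherwise $v$ must lie strictly between two consecutive levels of $\lambda''$, where $0$ and $\infty$ count as levels. Let $\mu$ have $g$ levels in this gap. Then $g$ extensions keep the sign and $g+1$ reverse it. Their total is $-\mathrm{sgn}(\mu)$, and $\mathrm{sgn}(\lambda')=-\mathrm{sgn}(\lambda'')$.

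In both cases, the claim follows from the induction hypothesis for $\lambda$ and $\lambda''$. ∎

**Proposition 3.** *At the root, the only entry of $\tau^M$ is $1$ if $M$ is an answer set, and $0$ otherwise.*

*Proof.* We show that $\tau_t^Y(\pi,\sigma)=\mathrm{sgn}(\pi)\sum_\lambda\mathrm{sgn}(\lambda)$, where $\lambda$ ranges over the rankings of $V_t$ with these four properties:

- $\lambda$ restricts to $\pi$;
- the atoms of $A_t$ with finite rank are exactly those in $Y$;
- $\lambda$ respects all rules in $A_t$;
- for each rule $r\in\chi(t)$, the contributions of the atoms in $A_t$ sum to $\sigma(r)$.

The third property is well defined, since all atoms of a rule in $A_t$ lie in $V_t$.

The claim is clear at a leaf. At a removal node, $V_t$ is unchanged. Steps 3 and 4 group the rankings by their entry in the child table and impose the new condition. Their factor replaces $\mathrm{sgn}(\pi')$ by $\mathrm{sgn}(\pi)$.

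An introduced vertex has no neighbor in $A_t$. Lemma 7, applied to $V_{t'}$ and $\chi(t)$, therefore gives Step 2.

At a join, $V_{t'}\cap V_{t''}=\chi(t)$, and no edge connects $A_{t'}$ with $A_{t''}$. So the conditions split between the two children. By Lemma 7, a pair of child rankings $\lambda',\lambda''$ contributes
$$\mathrm{sgn}(\lambda')\,\mathrm{sgn}(\lambda'')=\big(\mathrm{sgn}(\pi)\,\mathrm{sgn}(\lambda')\big)\big(\mathrm{sgn}(\pi)\,\mathrm{sgn}(\lambda'')\big),$$
which gives Step 5.

At the root, the statement now follows from Lemma 6. ∎

*Proof of Theorem 4.* *Correctness.* Let $M$ be an optimal answer set. We show, bottom up, that $M\cap A_t\in\mathcal F_t$. By induction, this holds before the scan at $t$. Let $c$ be the cost of $M\cap A_t$.

Fix the atoms outside $A_t$ as in $M$. The steps of Algorithm 1 above $t$ are then linear in the table at $t$. By Proposition 3, there is thus a linear functional $f$ with
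$$f(\tau_t^Y)=\begin{cases}1&\text{if }Y\cup(M\setminus A_t)\text{ is an answer set,}\\0&\text{otherwise.}\end{cases}$$
In particular, $f(u_c)\ge1$. If $u_c$ were in the span of the vectors of smaller cost, then $f(u_{c'})\ne0$ for some $c'<c$. Some set $Y$ of cost $c'$ would then give an answer set cheaper than $M$. So $c$ is not discarded.

At the root, $u_c$ is the number of answer sets of cost $c$ in the family, and the family contains all optimal ones. The first nonzero $u_c$ is therefore the required count. If there is none, $\Pi$ has no answer set.

*Runtime.* Compute a nice TD of width $k'=O(k)$. A table has at most
$$D=(k'+3)^{k'+1}(\ell+1)^{3k'+3}=(k\ell)^{O(k)}$$
entries. The vectors kept at a node are linearly independent, so there are at most $D$ of them. Each node therefore processes $O(D^2)$ candidate vectors.

If $I(\Pi)$ has $n$ vertices, every entry has absolute value at most $2^n(n+2)^n$. All costs have polynomial length. The table operations and the span tests, done by Gaussian elimination, thus take time polynomial in $D$ and $\|\Pi\|$. ∎
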